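\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}

\title{A false negative is as good as a negative example:\\
a short proof characterizing proper learning with improvements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who are evaluated by a published classifier can often improve their
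qualifications in order to be accepted. \citet{SS25} showed that a concept class
is properly PAC-learnable under every such improvement behavior exactly when it
has finite VC-dimension and is \emph{nearly minimally consistent}. Their proof
rests on the Fundamental Theorem of Statistical Learning. We give a proof of
about one page that invokes no result from learning theory. The main idea is to
treat a random false negative of the learner as if it were a negative example,
after which generalization follows directly from the definition of shattering.
For the converse we run the learner twice and use each output as the target for
the other run, an argument that also covers randomized learners. As a
by-product, our method gives the sample complexity
$O\big(\frac1\eps(d+\log\frac1\eps+\log\frac1\delta)\big)$ in VC-dimension $d$,
from which no term can be dropped.
\end{abstract}

\section{Introduction}

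Imagine a lender that learns an approval rule from past loans and then makes the
rule public. Rejected applicants may pay off debts or build up savings until the
rule accepts them. These changes are real, so the lender is happy to see them,
provided that the profiles it accepts are truly creditworthy. But if the rule
accepts even one bad profile, many applicants may move there, although no
applicant in the training data looked like it.

\citet{ABN25} formalized this situation as \emph{PAC-learning with improvements}
and showed that intersection-closed classes of finite VC-dimension are properly
learnable however the agents can move. \citet{SS25} then found the exact
condition. Besides finite VC-dimension, every finite realizable set of examples
\emph{that includes a negative example} must have a least consistent concept.

This condition says nothing about training sets in which every label is
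positive. On those, the learner of \citet{SS25} returns an arbitrary consistent
concept, and their analysis relies on the general theorem that consistent
concepts from a VC class generalize \citep{BEHW89}. The standard proof of that
theorem needs a ghost sample, symmetrization and the Sauer--Shelah lemma.

We show that none of this machinery is needed. If the learner's output has many
false negatives, then two fresh points are often both false negatives. We give
one of them the label $0$, which makes least consistent concepts available, and
apply a leave-one-out count to the other. This one count handles training sets
with and without negative examples.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof of the characterization.} In
Section~\ref{sec:proper} we prove the theorem of \citet{SS25} from the
definitions, using nothing beyond Markov's inequality. Sufficiency holds for one
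deterministic learner that does not know the improvement function. Necessity
holds even against randomized learners that do know it.

\item \textbf{Sample complexity.} In Section~\ref{sec:rate}, which is not needed
for the characterization, we leave out several points instead of one. This
replaces the product $d\log\frac1\eps$ in the general VC bound by the sum
$d+\log\frac1\eps$.
\end{itemize}

\subsection{Related work}

The closest work is \citet{SS25}, whose proof is the only earlier one we know of.
The theorem, the learning algorithm and the hard instance for near minimal
consistency are theirs. We also build on learning with one-sided error
\citep{Nat87}, spanning sets in intersection-closed classes \citep{HSW90} and
leave-one-out analysis \citep{HLW94}. Appendix~\ref{a:related} gives further
attributions.

\section{Model}\label{sec:model}

We work in the model of \citet{ABN25}. We identify a classifier on the instance
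space $\cX$ with the set of points that it labels $1$, so a concept class is a
family $\cH\subseteq 2^{\cX}$. An \emph{improvement function} $\Delta$ assigns to
each agent $x\in\cX$ a set $\Delta(x)\subseteq\cX$ of points it can reach. Once a
classifier $h$ is published, the possible final positions of $x$ are
\[
\Delta_h(x)=
\begin{cases}
\Delta(x)\cap h & \text{if } x\notin h \text{ and } \Delta(x)\cap h\neq\emptyset,\\
\{x\} & \text{otherwise.}
\end{cases}
\]
For a target $f\in\cH$, the agent $x$ \emph{incurs a loss} if $h$ and $f$ disagree
somewhere on $\Delta_h(x)$. We write $\Loss_\cD(h,f)$ for the probability that
$x\sim\cD$ incurs a loss. When $\Delta\equiv\emptyset$ nobody moves, and this is
the usual classification error.

\begin{definition}
The class $\cH$ is \emph{properly PAC-learnable with improvements} for all
improvement functions and all data distributions if the following holds. For
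every $\Delta$ and all $\eps,\delta\in(0,1)$ there are a sample size $m\ge1$ and a
possibly randomized learner such that, for every distribution $\cD$ and target
$f\in\cH$, the learner maps $m$ independent points from $\cD$, labeled by $f$, to a
concept $h\in\cH$ with $\bP[\Loss_\cD(h,f)\le\eps]\ge1-\delta$.
\end{definition}

\begin{remark}
We use two standard conventions. First, $m$ does not depend on $\cD$. The notation
of \citet{SS25} permits such a dependence, but their proof uses the
distribution-free reading and the theorem requires it: otherwise the class of all
subsets of $\mathbb N$ could be learned by returning the observed positives.
Second, the events we consider are assumed to be measurable, which is automatic
for countable $\cX$. Without some such assumption, returning the least consistent
concept can fail even when nobody moves \citep{CFR26}.
\end{remark}

\section{Characterizing proper learnability without uniform convergence}
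\label{sec:proper}

In this section we recall the two conditions in the characterization and then
prove it.

\subsection{Shattering and least consistent concepts}

A finite list of points $(x_i)_{i\in I}$ is \emph{shattered} if for every
$J\subseteq I$ some $h\in\cH$ satisfies $\{i\in I:x_i\in h\}=J$. This forces the
points to be distinct. The \emph{VC-dimension} of $\cH$ is the supremum of the
lengths of shattered lists.

A concept is \emph{consistent} with a set of examples
$T\subseteq\cX\times\{0,1\}$ if it agrees with all of their labels, and $T$ is
\emph{realizable} if some concept in $\cH$ is consistent with it. A consistent
concept in $\cH$ is \emph{least} if it is contained in every other one.

\begin{definition}[\citealp{SS25}]
The class $\cH$ is \emph{nearly minimally consistent} if every finite realizable
set that includes a negative example $(z,0)$ has a least consistent concept.
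\end{definition}

\begin{algorithm}[ht]
\caption{The learner of \citet{SS25}}\label{alg}
Given a training set, return a concept in $\cH$ consistent with it. If some label
is $0$, return the least such concept. Otherwise choose by any fixed rule.
\end{algorithm}

\subsection{The characterization}

\begin{theorem}[\citealp{SS25}]\label{thm:main}
The following are equivalent for a concept class $\cH$.
\begin{enumerate}
\item[(a)] $\cH$ is properly PAC-learnable with improvements for all improvement
functions and all data distributions.
\item[(b)] $\cH$ is nearly minimally consistent and its VC-dimension $d$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a) implies finite VC-dimension.} This is the usual no-free-lunch
argument. Take $\Delta\equiv\emptyset$ and a learner for $\eps=\delta=0.1$ that
uses $m$ samples. Its expected error is at most $0.2$. If $2m$ points were
shattered, we could let $\cD$ be uniform on them and let the target label them by
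fair coins. A test point is unseen with probability at least $\frac12$, and is
then mislabeled with probability $\frac12$. The expected error would be at least
$\frac14$, a contradiction.

\medskip\noindent
\textbf{(a) implies near minimal consistency.} Let $T$ be a finite realizable set
containing $(z,0)$, and let $V\subseteq\cH$ be the set of concepts consistent with
$T$. Let $\cD$ be uniform on the points of $T$, put $\Delta(z)=\cX$ and
$\Delta(x)=\emptyset$ for $x\ne z$, and take a learner for $\eps<1/|T|$ and
$\delta=0.1$. Its output $g$ has the same distribution for all targets $f\in V$.
If $\Loss_\cD(g,f)\le\eps$, then no point of $T$ incurs a loss. This forces
$g\in V$, and since $z$ can then move to any point of $g$, it also forces
$g\subseteq f$. Thus
\begin{equation}\label{eq:below}
\bP[\,g\in V\text{ and }g\subseteq f\,]\ge0.9\qquad\text{for every }f\in V.
\end{equation}
Let $g'$ be the output of an independent second run. It lies in $V$ with
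probability at least $0.9$, so \eqref{eq:below} with $f=g'$ gives
$\bP[g,g'\in V\text{ and }g\subseteq g']\ge0.81$. The same holds with $g$ and $g'$
exchanged, so $\bP[g=g'\in V]\ge0.62$. Hence some fixed $g_0\in V$ has
$\bP[g=g_0]\ge0.62$. This event meets each event in \eqref{eq:below}, so $g_0$ is
the least member of $V$.

\medskip\noindent
\textbf{(b) implies (a).} Fix $\Delta$, $\cD$ and $f$. Let $h$ be the output of
Algorithm~\ref{alg} on $m$ samples, and let $p=\cD(f\setminus h)$ be the mass of
its false negatives. Draw $z,x_0,\dots,x_m$ independently from $\cD$. Let $h_i$ be
the output on the $m$ points $(x_j)_{j\ne i}$, labeled by $f$, and put
\[
I=\{\,i:\ x_i\text{ and }z\text{ both lie in }f\setminus h_i\,\}.
\]
Each $h_i$ is distributed as $h$ and is independent of $(x_i,z)$, so
$\bE|I|=(m+1)\,\bE[p^2]$.

We claim that $(x_i)_{i\in I}$ is shattered. The target $f$ contains all of these
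points. For $J\subsetneq I$, every $h_i$ with $i\in I\setminus J$ is consistent
with
\[
T_J=\{(x_j,1):j\in J\}\cup\{(z,0)\}.
\]
So $T_J$ has a least consistent concept, and it lies inside all of these $h_i$. It
therefore contains $x_j$ for $j\in J$ and omits $x_i$ for $i\in I\setminus J$,
which proves the claim. Thus $|I|\le d$ and $\bE[p^2]\le d/(m+1)$.

Finally, agents in $f\cap h$ incur no loss, so
$\Loss_\cD(h,f)\le p+\cD(\cX\setminus f)$. The second term can be dropped if the
sample has a negative example: then $h\subseteq f$, and an agent outside $f$ ends
at a true negative or a true positive. If that term exceeds $\eps/2$, the sample
lacks a negative example with probability at most $e^{-\eps m/2}$. Therefore
\begin{equation}\label{eq:loss}
\bP[\Loss_\cD(h,f)>\eps]\ \le\ \bP[p>\eps/2]+e^{-\eps m/2}
\ \le\ \frac{4d}{\eps^2(m+1)}+e^{-\eps m/2}
\end{equation}
by Markov's inequality. The right side tends to $0$ as $m$ grows, and does not
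depend on $\Delta$, $\cD$ or $f$.
\end{proof}

\subsection{Discussion}

The label $(z,0)$ in $T_J$ is wrong, since $z\in f$. This does no harm, because
near minimal consistency applies to sets realized by \emph{any} concept, and the
learner's own outputs realize $T_J$. Without the extra point $z$, the
leave-one-out count cannot be bounded in terms of $d$.

\begin{example}[Complements of singletons]\label{ex:co}
Let $|\cX|\ge2$ and $\cH=\{\cX\setminus\{a\}:a\in\cX\}$, as in the three-point
example of \citet{SS25}. Here $d=1$. One negative example determines the concept,
so $\cH$ is nearly minimally consistent. If $x_0,\dots,x_m$ are distinct positive
points, the learner may return $h_i=\cX\setminus\{x_i\}$ for every $i$, and then
all $m+1$ omitted points are misclassified. However, at most one of these $h_i$
also omits a given point $z$.
\end{example}

\subsection{Comparison with the original proof}

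For sufficiency, \citet{SS25} quote the generalization bound for consistent
learners and then transfer it to the improvement loss by a case analysis. The
short argument that $(x_i)_{i\in I}$ is shattered replaces the quoted theorem
together with its proof. The paragraph leading to \eqref{eq:loss} condenses their
case analysis, and shows that only false negatives ever need a generalization
bound.

For necessity, they use the same $\cD$ and $\Delta$, and observe that if $V$ has no
least member then each output is bad for some target. The output is random,
however, and the target has to be fixed before the sample is drawn. A further
step is needed to exchange these quantifiers, and the second run provides it.

\section{Bounding the sample complexity by leaving out more points}
\label{sec:rate}

Theorem~\ref{thm:main} asserts no rate, and we did not optimize
\eqref{eq:loss}. In this section we show that avoiding the general VC bound costs
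nothing in sample complexity.

\subsection{Sample complexity upper bound}

\begin{theorem}\label{thm:rate}
Let $\cH$ be nearly minimally consistent with VC-dimension $d<\infty$, let
$\eps,\delta\in(0,1)$, and let $k=\lceil\log_2\frac4{\eps\delta}\rceil$. For all
$\Delta$, $\cD$ and $f\in\cH$, Algorithm~\ref{alg} with $m\ge4(d+k)/\eps$ samples
has loss at most $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We bound a higher moment of $p=\cD(f\setminus h)$. Draw $z,x_1,\dots,x_{m+k}$
independently from $\cD$. For a set $K$ of $k$ indices, let $h_K$ be the output on
$(x_j)_{j\notin K}$, labeled by $f$. Call $K$ \emph{bad} if $z$ and all $x_i$ with
$i\in K$ lie in $f\setminus h_K$. The expected number of bad sets is
$\binom{m+k}k\bE[p^{k+1}]$. We show that there are never more than
$\binom{d+k}k$ of them.

Fix a bad $K$ and let $P=\{j\notin K:x_j\in f\}$. For $J\subseteq P$, the set
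$T_J=\{(x_j,1):j\in J\}\cup\{(z,0)\}$ is realized by $h_K$. So it has a least
consistent concept $c(J)$, and $c$ is monotone in $J$. Choose an
inclusion-minimal $B_K\subseteq P$ with $c(B_K)=c(P)$. This set is disjoint from
$K$ and has two further properties.
\begin{itemize}
\item \textbf{$|B_K|\le d$.} For $j\in B_K$, the concept $c(B_K\setminus\{j\})$
omits $x_j$, since otherwise it would equal $c(B_K)$. By monotonicity, the
concepts $c(J)$ with $J\subseteq B_K$ shatter $(x_j)_{j\in B_K}$.
\item \textbf{$B_K$ meets every other bad set $K'$.} Otherwise $h_{K'}$ is
consistent with $T_{B_K}$, so it contains $c(B_K)=c(P)$. But $K'\setminus K$ is a
nonempty subset of $P$, and $h_{K'}$ omits the corresponding points.
\end{itemize}
We finish the count with the standard proof of the set-pair inequality of
\citet{Bol65}. Order the indices uniformly at random. For bad $K$, let $E_K$ be
the event that all of $K$ precedes all of $B_K$. It has probability at least
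$1/\binom{d+k}k$. For distinct bad sets $K,K'$, pick $a\in K\cap B_{K'}$ and
$b\in K'\cap B_K$. Then $E_K$ puts $a$ before $b$, while $E_{K'}$ puts $b$ before
$a$. So these events are disjoint, and there are at most $\binom{d+k}k$ bad sets.

It follows that
\[
\bE[p^{k+1}]\le\binom{d+k}k\Big/\binom{m+k}k
\le\Big(\frac{d+k}m\Big)^k\le\Big(\frac\eps4\Big)^k .
\]
Markov's inequality gives $\bP[p>\eps/2]\le\frac2\eps\,2^{-k}\le\frac\delta2$.
Also $e^{-\eps m/2}\le e^{-2k}\le\frac\delta2$, so the first inequality in
\eqref{eq:loss} completes the proof.
\end{proof}

\subsection{Sample complexity lower bound}

The terms $\frac d\eps$ and $\frac1\eps\log\frac1\delta$ are already necessary in
standard PAC-learning \citep{BEHW89,EHKV89}. The term $\frac1\eps\log\frac1\eps$
cannot be dropped either. This is a special case of the lower bound for proper
learners in \citet{BHMZ20}, and we include the argument for completeness.

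\begin{proposition}
Take the class of Example~\ref{ex:co} on $n+1$ points, with
$\Delta\equiv\emptyset$, $\eps=\frac1{n+1}$ and $\delta=\frac14$. For large $n$,
every proper learner needs more than $\frac12n\ln n$ samples.
\end{proposition}

\begin{proof}
Choose $a\in\cX$ uniformly, let $f=\cX\setminus\{a\}$, and let $\cD$ be uniform on
$f$. Every other concept has loss $\frac1n>\eps$. Given the sample, $a$ is uniform
on the unseen points of $\cX$. So whenever the number $U$ of unseen points of $f$
is positive, the learner fails with conditional probability at least $\frac12$.
For $m\le\frac12n\ln n$ we have $\bE U=n(1-\frac1n)^m\to\infty$. Also
$\operatorname{Var}U\le\bE U$, because $(1-\frac2n)^m\le(1-\frac1n)^{2m}$.
Chebyshev's inequality gives $\bP[U=0]\to0$, so for some $a$ the learner fails
with probability at least $\frac12-o(1)$.
\end{proof}

In particular, the rate $O\big(\frac1\eps(d+\log\frac1\delta)\big)$ quoted inside
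the proof of \citet{SS25} cannot hold with an absolute constant. This does not
affect the statement of their theorem.

\section{Conclusion}

Near minimal consistency was introduced to keep improving agents away from false
positives. We have shown that it also gives a direct proof of generalization,
even on training sets with no negative example, because the learner's own false
negatives can play that role. It would be interesting to find a similarly short
analysis for restricted families of improvement functions, where least consistent
concepts need not exist.

\appendix
\section{Additional related work}\label{a:related}

\begin{itemize}
\item \textbf{Learning with improvements.} \citet{SS25} also study improper, noisy
and online learning, which we do not revisit. \citet{AB26} characterize online
learnability with improving agents by combinatorial dimensions.

\item \textbf{Intersection-closed classes.} Learning with least consistent
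concepts was studied by \citet{Nat87}. In an intersection-closed class, minimal
spanning sets are shattered \citep{HSW90}, and this bounds the expected error by
the leave-one-out method \citep{HLW94}. Both of our shattering arguments adapt
that observation. What we add is the relabeled random point $z$, which makes it
apply to arbitrary consistent outputs in a class that need not be
intersection-closed.

\item \textbf{Optimal rates.} For intersection-closed classes, the rate
$O\big(\frac1\eps(d+\log\frac1\delta)\big)$ is due to \citet{Dar15}, following
\citet{AO07}. \citet{BHMZ20} obtain it for all stable compression schemes of size
$d$. Deriving tail bounds from higher moments of the number of violated
constraints, as in Theorem~\ref{thm:rate}, is familiar from geometric
optimization \citep{GW01}.

\item \textbf{Randomized proper learners.} In the neighboring model of proper
learning from positive examples only, \citet{BMMZ26} show that randomized learners
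are strictly more powerful than deterministic ones. Our proof shows that they
learn the same classes in the present model. The step from two runs that often
agree to a single likely output is standard in the study of replicability
\citep{ILPS22}.
\end{itemize}

\end{document}
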